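# A Short Proof of Pareto-Optimality and Smoothness in Learning-Augmented One-Max-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-max search, a trader sees prices one at a time and must commit to one of them. Benomar, Croissant, Perchet and Angelopoulos proved that, given a prediction of the highest price, a family of deterministic algorithms attains the optimal trade-off between *consistency* and *robustness* while degrading *smoothly* with the prediction error. We give a short proof of their theorem, for the same algorithms, the same exponents and all values of the parameters. It checks affine inequalities at the vertices of a triangle and then compares arithmetic and geometric means. The same inequalities yield their additive guarantee, and two-price instances yield their lower bounds. We also determine the optimal smoothness exponent in the range that they left open.

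## 1 Introduction

A *learning-augmented* algorithm receives a prediction about its input, with no promise that the prediction is correct [8, 9]. It is judged by its performance under an exact prediction (*consistency*), by its performance under an arbitrary one (*robustness*), and by how gradually it passes from the first to the second (*smoothness*).

One-max search is a basic test of whether these goals are compatible. Prices in $[1,\theta]$ arrive online, and the trader, who holds a prediction of their maximum, may accept only one. Sun et al. [10] found the optimal consistency-robustness trade-off. Benomar and Perchet [4] then showed that the algorithm of [10] is *brittle*: an arbitrarily small error can erase the whole benefit of the prediction. Benomar, Croissant, Perchet and Angelopoulos [3] removed this defect with a family of deterministic algorithms that are both Pareto-optimal and smooth.

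Their proof, the only one we know of, follows the piecewise definition of the acceptance threshold. It first studies the functions $(\alpha z+\beta)^{\ell+1}/z^\ell$ by differentiation and bounds them at the breakpoints of the threshold. It then treats four ranges of the prediction, each with two subcases. The additive error receives a separate analysis. This leads us to ask: *is there one elementary reason behind all of these guarantees?*

### 1.1 Main contributions

We give such a reason, and with it a complete short proof of the main theorem of [3] (Theorem 3.1 below). The only delicate event is that no price reaches the threshold. In that event, one affine inequality bounds the performance and the error by arithmetic means with proportional weights. Replacing these by geometric means gives the multiplicative guarantee, and leaving them as they are gives the additive one. The extremal lemma, the estimates at the breakpoints and the separate analysis of each piece all disappear.

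Two complements follow, and the main proof depends on neither. We recover the lower bounds of [3] from sequences of two prices. We also show that a geometric threshold matches the multiplicative lower bound at every robustness level $r$, which [3] had achieved for $r\le\theta^{-2/3}$.

### 1.2 Related work

**Pareto-optimality and smoothness.** Elenter et al. [6] showed that Pareto-optimality forces brittleness in one-way trading. For one-max search, [4] obtains smoothness by randomisation, at some cost in consistency and robustness. Other ways to choose among robust thresholds include decision-theoretic objectives [1] and prediction-specific optimality [7].

**One-max search.** Without predictions, the best deterministic ratio is $\theta^{-1/2}$ [5]. Angelopoulos, Kamali and Zhang [2] studied predictions of the best price. We follow them in distinguishing overestimates from underestimates, and in deriving lower bounds from the decision on the first price.

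**Origin of the ingredients.** The line $\varphi$ below comes from [10], and the thresholds $\Phi_r^\rho$ come from [3]. Linear error estimates along $\varphi$ appear in [4, Lemma 3.2]. For $\rho=1$, our inequality (4) is the identity of [3, Lemma D.1], which is used there for the additive error. The estimate $1+\rho(a-1)\ge a^\rho$ occurs in the proof of [3, Corollary B.2], where our geometric threshold is also implicit as an upper bound. What we add is that the linear estimate extends to the whole family and already implies the multiplicative theorem. No result of these papers is used in our proofs.

## 2 Preliminaries

Fix $\theta>1$. An algorithm $\mathsf A$ is given a prediction $y\in[1,\theta]$ and then sees prices $p_1,\dots,p_n\in[1,\theta]$, whose maximum is $p^*$. Each price must be accepted or rejected on arrival. The payoff $\mathsf A(p,y)$ is the first price accepted, or $1$ if there is none.

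The algorithm with *threshold* $\Phi$ accepts the first price that is at least $T=\Phi(y)$. It earns at least $T$ if $p^*\ge T$, and it earns $1$ otherwise.

An algorithm is *$r$-robust* if $\mathsf A(p,y)/p^*\ge r$ always, and *$c$-consistent* if $\mathsf A(p,p^*)/p^*\ge c$ always. The deterministic Pareto front consists of the pairs with $r\in[\theta^{-1},\theta^{-1/2}]$ and $c=1/(r\theta)$ [10]. We fix such a pair and write
$$
a=r\theta=\frac1c,\qquad b=c\theta=\frac1r,\qquad k=\frac{\ln\theta}{\ln(r\theta)}-2 .
$$
Thus $1\le a\le b$ and $ab=\theta$. If $a=1$, we set $k=\infty$. Otherwise $k\ge0$, and its definition says that
$$
r=c\,a^{-k}=c^{k+1}. \tag{1}
$$

The multiplicative and additive errors are
$$
\mathcal E=\min\left(\frac{p^*}{y},\frac{y}{p^*}\right),\qquad \eta=|p^*-y| .
$$
We read $\mathcal E^\infty$ as $1$ if $\mathcal E=1$, and as $0$ otherwise.

## 3 Pareto-Optimal and Smooth Thresholds

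We first recall the algorithms of [3] and prove their main theorem. We then turn to the optimal exponent and to the additive error, whose proofs are in the appendices.

Let $\varphi$ be the affine function with $\varphi(a)=a$ and $\varphi(\theta)=b$. For $\rho\in[0,1]$, put $z_\rho=b+\rho(\theta-b)$. The algorithm $\mathsf A_r^\rho$ uses the threshold
$$
\Phi_r^\rho(y)=
\begin{cases}
a & \text{if } 1\le y<a,\\
\varphi(y) & \text{if } a\le y<b,\\
\varphi(b)+\big(b-\varphi(b)\big)\dfrac{y-b}{z_\rho-b} & \text{if } b\le y<z_\rho,\\
b & \text{if } z_\rho\le y\le\theta .
\end{cases}
$$
The choice $\rho=0$ is the algorithm of [10], and $\Phi_r^1=\max(a,\varphi)$. (The third branch is misprinted in [3, Eq. (2)]. We use the affine piece analysed in their Corollary B.2, which joins $(b,\varphi(b))$ to $(z_\rho,b)$.)

### 3.1 Multiplicative error $\mathcal E$

**Theorem 3.1** ([3, Theorem 3.2]). *For all $r\in[\theta^{-1},\theta^{-1/2}]$ and $\rho\in[0,1]$, and for all prices $p$ and predictions $y$,*
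$$
\frac{\mathsf A_r^\rho(p,y)}{p^*}\ \ge\ \max\left(r,\ \frac1{r\theta}\,\mathcal E^{s_\rho}\right), \tag{2}
$$
*where $s_\rho=\max(1,k/\rho)$ for $\rho>0$, and $s_0=\infty$.*

The intuition is as follows. When every price is rejected, the performance ratio is $1/p^*$, and the error is determined by $y/p^*$. An affine inequality between $y$ and $p^*$, once divided by $p^*$, is an affine inequality between exactly these two quantities. It therefore suffices to collect affine information about the threshold.

**Lemma 3.2.** *The threshold $T=\Phi_r^\rho(y)$ satisfies*
$$
\max(a,cy)\le T\le b, \tag{3}
$$
*and, if $y\ge a$,*
$$
(c-r)(y-T)\ \ge\ \rho(a-1)(cT-1). \tag{4}
$$

*Proof.* If $y<a$, then $T=a$ and $cy<1$, so (3) holds.

If $y\ge a$, the point $(y,T)$ lies in the triangle with vertices
$$
(a,a),\qquad (z_\rho,b),\qquad (\theta,b),
$$
because the only other breakpoint, $(b,\varphi(b))$, lies on the side from $(a,a)$ to $(\theta,b)$. Conditions (3) and (4) consist of affine inequalities in $(y,T)$, so we need only check the vertices.

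Condition (3) holds there because $ca=1$ and $c\theta=b$. Both sides of (4) vanish at $(a,a)$. At the other two vertices, (4) holds because $y-T\ge\rho(\theta-b)=\rho b(a-1)$ and $cT-1=b(c-r)$. $\square$

We use the weighted AM–GM inequality: $(1-w)X+wY\ge X^{1-w}Y^w$ for $X,Y>0$ and $w\in[0,1]$.

*Proof of Theorem 3.1.* Let $T=\Phi_r^\rho(y)$. If $p^*\ge T$, then by (3) the ratio is at least
$$
\frac T{p^*}\ \ge\ \max\left(\frac a\theta,\ \frac{cy}{p^*}\right)\ \ge\ \max(r,\,c\,\mathcal E).
$$
This gives (2), as $s_\rho\ge1$.

If $p^*<T$, the ratio is $1/p^*>1/b=r$. We are done if it is at least $c$. So assume that $r<1/p^*<c$, and write
$$
\frac1{p^*}=(1-w)\,c+w\,r,\qquad 0<w<1 .
$$
Since $T>p^*>a$, we have $y\ge a$. Hence (4) applies, and it becomes strict when $T$ is lowered to $p^*$. Dividing it by $(c-r)p^*$ and using $c-1/p^*=w(c-r)$, we obtain
$$
\frac y{p^*}\ >\ (1-\rho w)+\rho w\,a\ \ge\ a^{\rho w},
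$$
where the last step is AM–GM. Thus $\mathcal E<a^{-\rho w}\le1$, which settles the case $s_\rho=\infty$. Otherwise AM–GM, (1) and $k\le\rho s_\rho$ give
$$
\frac1{p^*}\ \ge\ c^{1-w}r^{w}\ =\ c\,a^{-kw}\ \ge\ c\,\big(a^{-\rho w}\big)^{s_\rho}\ \ge\ c\,\mathcal E^{s_\rho}. \qquad\square
$$

The best exponent in Theorem 3.1 is $s_1=\max(1,k)$. To see how far it can be improved, we allow different exponents for overestimates and underestimates:
$$
\frac{\mathsf A(p,y)}{p^*}\ \ge\
\begin{cases}
c\,\mathcal E^{u} & \text{if } y\ge p^*,\\
c\,\mathcal E^{v} & \text{if } y\le p^*.
\end{cases} \tag{5}
$$

**Theorem 3.3.** *Let $r>\theta^{-1}$ and $n\ge2$. If a deterministic algorithm satisfies (5) on all inputs, for some $u,v\in\mathbb R$, then $u\ge k$ and $v\ge k/(k+1)$.*

The case $u=v$ is [3, Theorem 3.3]. It shows that the exponent $s_1$ is optimal when $k\ge1$, that is, when $r\le\theta^{-2/3}$. For the remaining range, the passage to geometric means in our proof suggests interpolating geometrically between $(a,a)$ and $(\theta,b)$ from the start.

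**Theorem 3.4.** *Let $r>\theta^{-1}$ and $\gamma=k/(k+1)$. The algorithm with threshold*
$$
\Psi_r(y)=\max\big(a,\ a^{1-\gamma}y^{\gamma}\big)
$$
*is $r$-robust and satisfies (5) with $u=k$ and $v=\gamma$. In particular, its ratio is always at least $\max(r,c\,\mathcal E^k)$.*

One algorithm therefore attains both bounds of Theorem 3.3, and $k$ is the optimal exponent for every $r\in(\theta^{-1},\theta^{-1/2}]$.

A sharper analysis of $\mathsf A_r^1$ would not give this. Take $\theta=1024$, $r=1/64$ and $y=256$, so that $k=1/2$ and $\Phi_r^1(y)=16+80/7<28$. On the prices $(28,1024)$, the algorithm $\mathsf A_r^1$ earns $28$, whereas $c\,\mathcal E^kp^*=32$.

### 3.2 Extension to the additive error $\eta$

Without the AM–GM step, Lemma 3.2 gives the optimal additive guarantee.

**Theorem 3.5** ([3, Theorem 3.4]). *Let $r>\theta^{-1}$ and*
$$
\beta^*=\frac{1-r^2\theta}{r\theta}\,\max\left(\frac1{1-r},\ \frac1{r\theta-1}\right).
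$$
*For $\mathsf A=\mathsf A_r^1$ and $\beta=\beta^*$, all inputs satisfy*
$$
\frac{\mathsf A(p,y)}{p^*}\ \ge\ \max\left(r,\ \frac1{r\theta}-\beta\,\frac\eta{p^*}\right). \tag{6}
$$
*For $n\ge2$, no deterministic algorithm satisfies (6) on all inputs with $\beta<\beta^*$.*

## 4 Conclusion

The analysis of $\Phi_r^\rho$ on $[a,\theta]$ used only that its graph lies in a triangle. Theorem 3.1 therefore holds for every threshold that equals $a$ on $[1,a)$ and stays in that triangle afterwards, even one that is discontinuous or not monotone.

The stochastic bound of [3, Lemma 4.1] comes from taking expectations in the pointwise guarantee. With the threshold $\Psi_r$, it holds with exponent $k$ in place of $\max(1,k)$. It would be interesting to know whether a comparable affine argument exists when several units are to be sold.

# Appendices

## A Remaining Proofs of Section 3.1

### A.1 Lower bound on smoothness

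One lemma serves for both error measures.

**Lemma A.1.** *Let $n\ge2$, and let $f:(0,\infty)\to\mathbb R$ be continuous with $f(1)=c$. If a deterministic algorithm satisfies $\mathsf A(p,y)/p^*\ge f(y/p^*)$ on all inputs, then $f(a)\le r$ and $f(r)\le r$.*

*Proof.* Consider the sequences $(q,1)$ and $(q,\theta)$, padded with ones to length $n$. For a given prediction, the algorithm makes the same decision on the first price in both.

Take $y=\theta$ and $1\le q<b$. The prediction is exact on $(q,\theta)$, and $q/\theta<c$, so $q$ must be rejected. The sequence $(q,1)$ then gives $f(\theta/q)\le1/q$. Letting $q\uparrow b$ yields $f(a)\le r$.

Take $y=q\in(a,\theta]$. The prediction is exact on $(q,1)$, and $1/q<c$, so $q$ must be accepted. The sequence $(q,\theta)$ then gives $f(q/\theta)\le q/\theta$. Letting $q\downarrow a$ yields $f(r)\le r$. $\square$

*Proof of Theorem 3.3.* Apply the lemma with $f(t)=ct^{-u}$ for $t\ge1$ and $f(t)=ct^v$ for $t\le1$. By (1), its conclusions read $a^{-u}\le a^{-k}$ and $a^{-(k+1)v}\le a^{-k}$. The theorem follows because $a>1$. $\square$

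At the endpoint $r=\theta^{-1}$ we have $a=c=1$, and the lemma would give $1=f(1)\le r$. So no finite exponent and no finite $\beta$ is possible there, in agreement with $k=\beta^*=\infty$.

### A.2 Smoothness analysis of $\Psi_r$

*Proof of Theorem 3.4.* Let $T=\Psi_r(y)$. By (1), $b=a^{k+1}$, so $\Psi_r(\theta)=ab^\gamma=b$. Thus $a\le T\le b$, and the ratio is at least $\min(T/\theta,1/T)\ge r$.

If $p^*\le a$, the ratio is at least $c$. If $p^*\ge T$, it is at least
$$
\frac T{p^*}\ \ge\ \Big(\frac a{p^*}\Big)^{1-\gamma}\Big(\frac y{p^*}\Big)^{\gamma}\ \ge\ r^{1-\gamma}\,\mathcal E^\gamma\ =\ c\,\mathcal E^\gamma\ \ge\ c\,\mathcal E^k .
$$
Finally, if $a<p^*<T$, then $T=a^{1-\gamma}y^\gamma\le y$, so the prediction is an overestimate. Moreover $(p^*)^{k+1}<T^{k+1}=ay^k$, which rearranges to $1/p^*>c\,\mathcal E^k$. $\square$

## B Additive Prediction Error

*Proof of Theorem 3.5.* We have $\beta^*=\max(\beta_-,\beta_+)$, where
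$$
\beta_-=\frac{c-r}{1-r},\qquad \beta_+=\frac{c-r}{a-1}.
$$
Note that $\beta_-=(b-a)/(\theta-a)$ is the slope of $\varphi$.

**Guarantee.** Robustness is part of Theorem 3.1, so it remains to show that the payoff is at least $cp^*-\beta^*\eta$. This is clear if $p^*\le a$. Let $T=\Phi_r^1(y)$.

If $a<p^*<T$, the payoff is $1$, and lowering $T$ to $p^*$ in (4) gives $1\ge cp^*-\beta_+(y-p^*)$.

If $p^*\ge T$, then $p^*\ge a$, so $\varphi(p^*)=\Phi_r^1(p^*)\ge cp^*$ by (3). The payoff is therefore at least
$$
T\ \ge\ \varphi(y)\ =\ \varphi(p^*)-\beta_-(p^*-y)\ \ge\ cp^*-\beta_-\,\eta .
$$

**Lower bound.** Apply Lemma A.1 with $f(t)=c-\beta|1-t|$. The inequality $f(a)\le r$ says that $\beta\ge\beta_+$, and $f(r)\le r$ says that $\beta\ge\beta_-$. $\square$
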